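\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Per}{Per}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Optimal control of a nonlocal ternary mixture with an evaporating component: 2D case with arbitrary square-integrable data and controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control problem of Kundu and Muntean for a polymer--solvent mixture on a two-dimensional torus. The additive control destroys the pointwise bounds on which the available analysis rests. For interaction kernels in $W^{2,\infty}$, we prove that the state system nevertheless has a unique global weak solution for all $L^2$ initial data and all $L^2$ controls, acting in the bulk or along curves. No sign or size condition is needed. The control-to-state map is real analytic. For a tracking cost with a positive quadratic control penalty, we obtain optimal controls and first-order conditions on every nonempty closed convex admissible set, and no-gap second-order conditions for box constraints. Global solvability fails in three dimensions: for certain smooth kernels, a bounded control drives physically admissible data to a finite-time breakdown.
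\end{abstract}

\section{Introduction}

The active layer of an organic solar cell forms when two polymers separate inside an evaporating solvent. A continuum description of such a mixture goes back to Marra and Mourragui \cite{MM}. Its unknowns are a phase indicator $m$ and a solute concentration $\phi$. Lyons, Cirillo and Muntean \cite[Theorem 1.1]{LCM} added evaporation and proved well-posedness for initial data in the triangle
\begin{equation}\label{triangle}
|m|\le \phi\le 1,
\end{equation}
which they showed to be invariant. The recent numerical analysis in \cite{JM} also takes place in this triangle.

Kundu and Muntean \cite{KM} proposed to steer the solvent distribution by adding a control $\theta$ to the equation for $\phi$. Following the scheme of \cite{FRS}, they state the existence of optimal controls, the Fr\'echet differentiability of the control-to-state map, and a first-order optimality condition. They work in two dimensions, with bulk controls, bounded box constraints and $|m_0|\le|\phi_0|\le1$. Existence of the state and its $L^\infty$ bounds are quoted from \cite{LCM}. That reference, however, has no control term, and Section \ref{assumptions} shows that arbitrarily small controls can destroy these bounds. It thus remains to decide whether the controlled state exists up to the final time.

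We prove that it does, and we obtain the results of \cite{KM} in a stronger form. On a two-dimensional torus, and for kernels in $W^{2,\infty}$:
\begin{itemize}
\item[(i)] the state system is globally well posed for \emph{all} $L^2$ initial data and \emph{all} $L^2$ controls, including controls concentrated on curves (Theorems \ref{apriori} and \ref{wellposed});
\item[(ii)] optimal controls exist on every nonempty closed convex set, bounded or not, and the control-to-state map is real analytic on the whole control space (Theorems \ref{existence} and \ref{analytic});
\item[(iii)] the first-order condition holds with a strong solution of a corrected adjoint system, and for box constraints it is complemented by necessary and sufficient second-order conditions (Theorems \ref{first} and \ref{second}).
\end{itemize}
Theorem \ref{blowup} shows that (i) is false in three dimensions.

The main contribution is the \emph{a priori} estimate behind (i). Once \eqref{triangle} is lost, the structure of the system directly gives only $L^1$ bounds. Two cubic terms in the energy balance are then critical: the Gagliardo--Nirenberg inequality absorbs them only if the mass is small.

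The first term also occurs in the planar Fokker--Planck equation for bosons. Ca\~nizo, Carrillo, Lauren\c{c}ot and Rosado \cite{CCLR} solved that equation globally by a Hopf--Cole transformation of the radial mass function and by comparison with radial solutions. We have neither radial symmetry nor a comparison principle. We keep their idea of exponentiating a partial mass, but use the mass above a level of $|m|$ and build a convex energy from it.

The second term comes from the coupling and resembles the aggregation term of the Keller--Segel system. As in that theory (see e.g.\ \cite{NSS}), it is harmless as long as small discs carry little mass. We rule out the relevant concentration, for any total mass, by a geometric observation. The solvent drift may be very large, but it is always parallel to one Lipschitz vector field. Across the integral curves of this field, diffusion acts essentially unopposed.

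\subsection{Model equations}

Let $\Omega$ be a rectangle in $\mathbb{R}^2$ with opposite sides identified, so that all functions on $\Omega$ are periodic. Fix $T>0$ and put $S:=(0,T)$ and $Q:=S\times\Omega$. The control acts on a set $\Sigma\subset\Omega$ and belongs to $\U:=L^2(S\times\Sigma)$. Problem $(\mathcal{OP})$ consists in minimizing
\begin{equation}\label{cost}
\cJ(\theta):=\frac12\int_Q|\phi-\phi_d|^2+\frac\delta2\int_{S\times\Sigma}|\theta|^2
\end{equation}
over $\theta\in\Uad\subset\U$, where $(m,\phi)$ solves the state system $(\mathcal P)$:
\begin{align}
\partial_t m&=\nabla\cdot[\nabla m-2\beta(\phi-m^2)(\nabla J*m)] &&\text{in } Q,\label{eqm}\\
\partial_t\phi&=\nabla\cdot[\nabla\phi-2\beta m(1-\phi)(\nabla J*m)]+\alpha(1-\phi)+\B\theta&&\text{in } Q,\label{eqphi}\\
m(0)&=m_0,\qquad\phi(0)=\phi_0&&\text{in }\Omega.\label{ic}
\end{align}
Here $\beta$ is the inverse temperature, $\alpha$ the evaporation rate, $J$ the interaction kernel, and $\langle\B\theta,\eta\rangle:=\int_\Sigma\theta\eta$. The problem in \cite{KM} has $\Sigma=\Omega$, so that $\B\theta=\theta$, and
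\begin{equation}\label{box}
\Uad=\{\theta\in\U:\ \theta_{min}\le\theta\le\theta_{max}\ \text{a.e.}\}.
\end{equation}

\subsection{Organization of this work}

Section 2 fixes the assumptions and collects three basic lemmas. Section 3 contains the \emph{a priori} estimate and the well-posedness theorem. The control problem is treated in Section 4. Section 5 gives the three-dimensional counterexample and lists some open questions.

\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $H^k$ for the periodic Sobolev spaces, $H^{-1}:=(H^1)'$, and $B_r(x)$ for balls, with $B_r:=B_r(0)$. Integrals without a domain are taken over $\Omega$. We set
\[
\W:=L^2(S;H^1)\cap H^1(S;H^{-1}),\qquad \mathcal Z:=L^2(S;H^2)\cap H^1(S;L^2(\Omega)).
\]
We use the two-dimensional inequalities of Ladyzhenskaya, Nash and Poincar\'e,
\begin{equation}\label{GN}
\begin{gathered}
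\|u\|_4^2\le C\|u\|_2\|u\|_{H^1},\qquad \|u\|_2^2\le C\|u\|_1\|u\|_{H^1},\\
\|u\|_{H^1}\le C(\|\nabla u\|_2+\|u\|_1).
\end{gathered}
\end{equation}
The space $\W$ embeds continuously into $C([0,T];L^2(\Omega))\cap L^4(Q)$. By the Aubin--Lions lemma, it embeds compactly into $L^p(Q)$ for $p<4$.

For $U=(m,\phi)$ we abbreviate
\[
V[m]:=2\beta\,\nabla J*m,\qquad F(U):=\big((\phi-m^2)V[m],\ m(1-\phi)V[m]\big).
\]
We write $V$ for $V[m]$ when the state is clear from the context.

\subsection{Working assumptions}\label{assumptions}

\begin{itemize}
\item[(A1)] $\alpha,\beta\in\mathbb{R}$ and $J\in W^{2,\infty}(\Omega)$.
\item[(A2)] $m_0,\phi_0\in L^2(\Omega)$.
\item[(A3)] $\Sigma$ is either a measurable set of positive area, with Lebesgue measure, or a finite union of compact embedded $C^1$ arcs, with arc length.
\item[(A4)] $\delta>0$, $\phi_d\in L^2(Q)$, and $\Uad\subset\U$ is nonempty, closed and convex.
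\end{itemize}
For example, $\Sigma$ may be a side of the periodicity cell. By (A1), (A3) and the trace theorem,
\begin{equation}\label{VB}
\begin{gathered}
\|V[m]\|_{W^{1,\infty}}\le C\|m\|_1,\\
|\langle\B\theta,\eta\rangle|\le C\|\theta\|_{L^2(\Sigma)}\min\{\|\eta\|_{H^1},\|\eta\|_\infty\}.
\end{gathered}
\end{equation}

Imposing \eqref{triangle} on the initial data would not keep the state in the triangle. Take $\Sigma=\Omega$, $m_0=\phi_0=1$ and a constant $\theta\ne0$. Then $m\equiv1$ and $\phi=1+\theta\int_0^te^{-\alpha s}ds$ solve $(\mathcal P)$, and \eqref{triangle} fails for every $t>0$, whatever the sign of $\theta$. Even boundedness can fail. If $m\equiv0$, then \eqref{eqphi} is a linear heat equation. Since $\mathcal Z\not\subset L^\infty(Q)$, it has unbounded solutions with $\phi_0=1$ and $\|\theta\|_\U$ arbitrarily small.

\subsection{Concept of solution and basic properties}

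We use the same notion of solution as \cite{KM,LCM}.

\begin{definition}\label{weak}
A weak solution of $(\mathcal P)$ is a pair $(m,\phi)\in\W^2$ that satisfies \eqref{ic}, and satisfies \eqref{eqm}--\eqref{eqphi} in $H^{-1}$ for a.e.\ $t\in S$.
\end{definition}

By \eqref{VB} and the embeddings of $\W$, the map $F$ is a continuous polynomial from $\W^2$ to $L^2(Q)^{2\times2}$. Its derivative in the direction $y=(y_1,y_2)$ is
\begin{equation}\label{Fprime}
F'(U)y=\begin{pmatrix}(y_2-2my_1)V+(\phi-m^2)V[y_1]\\ ((1-\phi)y_1-my_2)V+m(1-\phi)V[y_1]\end{pmatrix}.
\end{equation}
H\"older's inequality shows that the operators $\mathcal A(t)=F'(U(t))$ satisfy
\begin{equation}\label{Abound}
\|\mathcal A(t)y\|_2\le a(t)\|y\|_4+a(t)^2\|y\|_2,\qquad 1\le a\in L^4(S),
\end{equation}
with $a(t)=C(1+\|U\|_{\W^2})(1+\|U(t)\|_4)$.

\begin{lemma}\label{linear}
Let $\mathcal A(t):L^4(\Omega)^2\to L^2(\Omega)^{2\times2}$ be a strongly measurable family of linear operators satisfying \eqref{Abound}. For $g\in L^2(S;H^{-1})^2$ and $y^0\in L^2(\Omega)^2$, the problem
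\[
\partial_ty-\Delta y+\nabla\cdot(\mathcal Ay)+(0,\alpha y_2)=g,\qquad y(0)=y^0,
\]
has a unique solution $y\in\W^2$. It satisfies $\|y\|_{\W^2}\le C(\|y^0\|_2+\|g\|_{L^2(S;H^{-1})})$, where $C$ depends only on $\Omega$, $T$ and upper bounds for $|\alpha|$ and $\|a\|_{L^4(S)}$.
\end{lemma}

\begin{proof}
By \eqref{GN},
\[
\|\mathcal Ay\|_2\|\nabla y\|_2\le Ca\|y\|_2^{1/2}\|y\|_{H^1}^{3/2}+a^2\|y\|_2\|y\|_{H^1}.
\]
Testing with $y$ and using Young's inequality therefore gives
\[
\frac{d}{dt}\|y\|_2^2+\|y\|_{H^1}^2\le Ca^4\|y\|_2^2+C\|g\|_{H^{-1}}^2.
\]
Gr\"onwall's lemma bounds $y$ in $L^\infty(S;L^2)\cap L^2(S;H^1)$, hence in $L^4(Q)$. Then \eqref{Abound} bounds $\mathcal Ay$ in $L^2(Q)$, and the equation bounds $\partial_ty$. The estimate is uniform when $(\mathcal A,\alpha)$ is replaced by $(\lambda\mathcal A,\lambda\alpha)$ with $\lambda\in[0,1]$. Solvability follows from that of the heat equation by the method of continuity.
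\end{proof}

\begin{lemma}\label{closed}
Assume (A1) and (A3). Let $U_n$ be weak solutions with controls $\theta_n$. If $U_n\rightharpoonup U$ in $\W^2$ and $\theta_n\rightharpoonup\theta$ in $\U$, then $U$ is a weak solution with control $\theta$, and $U_n(0)\rightharpoonup U(0)$ in $L^2(\Omega)^2$.
\end{lemma}

\begin{proof}
By compactness, $U_n\to U$ and $V[m_n]\to V[m]$ in $L^2(Q)$, and a.e.\ along a subsequence. As $F(U_n)$ is bounded in $L^2(Q)$, it converges weakly to $F(U)$. All other terms, and the trace at $t=0$, are continuous and affine.
\end{proof}

The next lemma is a form of Kato's inequality. It holds on tori of any dimension.

\begin{lemma}\label{kato}
Let $u\in\W$, and let $b\in L^2(Q)$ be a vector field with $u(t)b(t)\in L^2(\Omega)$ for a.e.\ $t$. Suppose that, for some $g\in L^1(S)$ and a.e.\ $t$,
\[
\partial_tu=\Delta u+\nabla\cdot(ub)+f,\qquad|\langle f(t),\eta\rangle|\le g(t)\|\eta\|_\infty\quad\text{for all }\eta\in H^1\cap L^\infty.
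\]
If $\psi:[t_1,t_2]\times\Omega\to[0,1]$ is Lipschitz and $\Delta\psi$ is bounded, then
\[
\Big[\int|u|\psi\Big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\!\!\int|u|\,(\partial_t\psi+\Delta\psi-b\cdot\nabla\psi)+\int_{t_1}^{t_2}g.
\]
\end{lemma}

\begin{proof}
Put $j(u):=(u^2+\epsilon^2)^{1/2}$ and test with $j'(u)\psi$. Since $|j'|\le1$,
\[
\frac d{dt}\int j(u)\psi\le\int j(u)(\partial_t\psi+\Delta\psi)-\int uj'(u)\,b\cdot\nabla\psi-\int\psi j''(u)\big(|\nabla u|^2+ub\cdot\nabla u\big)+g.
\]
The term containing $j''$ is at most $\frac14\int u^2j''(u)|b|^2\le\frac\epsilon4\|b\|_2^2$. Integrate in time and let $\epsilon\to0$.
\end{proof}

\section{Global solvability of the state equations}

Throughout this section (A1)--(A3) hold, and $(m,\phi)$ is a weak solution whose data satisfy
\begin{equation}\label{K}
\|m_0\|_2+\|\phi_0\|_2+\|\theta\|_\U\le K.
\end{equation}
All constants depend only on $K,T,\Omega,\Sigma,\alpha,\beta$ and $J$.

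\subsection{Mass bounds}

Let $w:=1-\phi$ be the solvent concentration. As in \cite{LCM}, we also use $v:=\phi+m$. Since $\phi-m^2+m(1-\phi)=v(1-m)$, we have
\begin{align}
\partial_tm&=\Delta m+\nabla\cdot((m^2-\phi)V),\label{m}\\
\partial_tw&=\Delta w+\nabla\cdot(w\,mV)-\alpha w-\B\theta,\label{w}\\
\partial_tv&=\Delta v+\nabla\cdot(v\,(m-1)V)+\alpha w+\B\theta.\label{v}
\end{align}
Apply Lemma \ref{kato} with $\psi=1$ to \eqref{w}. By \eqref{VB} we may take
\begin{equation}\label{g}
g(t)=|\alpha|\|w(t)\|_1+C\|\theta(t)\|_{L^2(\Sigma)},
\end{equation}
so Gr\"onwall's lemma bounds $\|w(t)\|_1$. The same lemma applied to \eqref{v} bounds $\|v(t)\|_1$, and hence $\|m(t)\|_1$. Put $\rho:=(1+w^2)^{1/2}$. We conclude that there are constants $M,L\ge1$ such that, for all $t\in[0,T]$,
\begin{equation}\label{mass}
\|m\|_1+\|\rho\|_1\le M,\qquad\|V\|_\infty+\|\nabla V\|_\infty+\|\nabla\cdot V\|_\infty\le L.
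\end{equation}

\subsection{A weighted energy}

Testing \eqref{m} with $m$ produces the term $\frac13\int m^3\,\nabla\cdot V$. The usual bound $CLM\|m\|_{H^1}^2$ for it is of no use when $LM$ is large. The next lemma provides an arbitrarily small constant, at the price of a bounded weight that depends on the function itself. Its proof starts from the classical combination of the coarea formula and the isoperimetric inequality, as in \cite{Talenti}. Let $c_\Omega$ be such that $|E|\le c_\Omega\Per(E)^2$ for all $E\subset\Omega$ with $|E|\le|\Omega|/2$.

\begin{lemma}\label{weighted}
Let $\kappa>0$, and let $0\le u\in H^1$ satisfy $|\{u>0\}|\le|\Omega|/2$. For $k\ge0$ put
\[
\mu(k):=|\{u>k\}|,\qquad\omega(k):=\exp\Big(\kappa\int(u-k)_+\,dx\Big).
\]
Then
\[
I:=\int_0^\infty k^2\mu(k)\omega(k)\,dk\le\frac{2c_\Omega}{\kappa}\int\omega(u)|\nabla u|^2\,dx.
\]
\end{lemma}

\begin{proof}
The integral $I$ is finite because $\omega$ is bounded and $u\in L^3(\Omega)$. By the isoperimetric inequality and the coarea formula,
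\[
I\le c_\Omega^{1/2}\int_0^\infty k^2\omega\,\mu^{1/2}\Per(\{u>k\})\,dk=c_\Omega^{1/2}\int u^2\omega(u)\mu(u)^{1/2}|\nabla u|\,dx.
\]
Hence, with $q(k):=k^4\omega(k)$,
\begin{equation}\label{CS}
I^2\le c_\Omega\int\omega(u)|\nabla u|^2\,dx\ \int q(u)\mu(u)\,dx.
\end{equation}
By symmetry in $(x,x')$ and the layer-cake formula,
\begin{align*}
\int q(u)\mu(u)\,dx&=\iint_{\{u(x')>u(x)\}}q(u(x))\,dx'dx\\
&\le\frac12\iint q\big(\min\{u(x),u(x')\}\big)\,dx'dx=\frac12\int_0^\infty q'\mu^2\,dk.
\end{align*}
The last integral converges absolutely, since $\omega'=-\kappa\mu\omega$ and $k\mu(k)\le\|u\|_1$. Moreover,
\[
q'\mu^2=k^2\mu\,\omega\,\big(4k\mu-\kappa(k\mu)^2\big)\le\frac4\kappa\,k^2\mu\,\omega.
\]
Thus $\int q(u)\mu(u)\,dx\le2I/\kappa$, and \eqref{CS} gives the claim.
\end{proof}

We now fix $k_0:=2M/|\Omega|$ and $\kappa:=24c_\Omega L$, and define on $L^2(\Omega)$ the functional
\[
\mathcal H(m):=\frac1\kappa\int_0^\infty\Big[\exp\Big(\kappa\int(|m|-k_0-k)_+\,dx\Big)-1\Big]dk.
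\]
It is convex and satisfies $0\le\mathcal H(m)\le\frac12e^{\kappa\|m\|_1}\|m\|_2^2$, so it is continuous. For the solvent we use the entropy density $\Phi(w):=w\arsinh w-\rho+1\ge0$, for which $\Phi'=\arsinh$ and $\Phi''=1/\rho$. The energy and the dissipation are
\[
E:=\mathcal H(m)+\frac12\|m\|_2^2+\int\Phi(w),\qquad D:=1+\|\nabla m\|_2^2+\int\frac{|\nabla w|^2}{\rho}.
\]

\begin{lemma}\label{energy}
The function $E$ is absolutely continuous on $[0,T]$, with $E(0)\le C$. For a.e.\ $t$,
\begin{gather}
E^2\le CD,\qquad\int\rho|m|\le CD^{5/8},\label{ED}\\
E'+\tfrac14D\le C\big(1+\|\theta\|_{L^2(\Sigma)}^2+\|\rho V\|_2^2\big).\label{Eineq}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: interpolation.} We have $|\nabla\sqrt\rho|^2\le|\nabla w|^2/(4\rho)$. So \eqref{GN} and \eqref{mass} give
\begin{gather*}
\|m\|_2^2\le CD^{1/2},\qquad\|m\|_4\le CD^{3/8},\\
\|\rho\|_2=\|\sqrt\rho\|_4^2\le CD^{1/2},\qquad\|\rho\|_{4/3}\le\|\rho\|_1^{1/2}\|\rho\|_2^{1/2}\le CD^{1/4}.
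\end{gather*}
In addition,
\[
\int\Phi(w)\le\int w\arsinh w\le C\int\rho^{3/2}\le C\|\rho\|_1^{1/2}\|\rho\|_2.
\]
These bounds imply \eqref{ED} and $E(0)\le C$.

\emph{Step 2: a chain rule.} At each time let $u:=(|m|-k_0)_+$. By \eqref{mass}, $|\{u>0\}|\le|\Omega|/2$. Let $\mu,\omega,I$ be as in Lemma \ref{weighted}, so that $1\le\omega\le e^{\kappa M}$. Put
\[
P:=\sgn(m)\int_0^u\omega(k)\,dk,\qquad\text{so that}\qquad\nabla P=\omega(u)\mathbf 1_{\{|m|>k_0\}}\nabla m.
\]
Then $P\in L^2(S;H^1)$. By the convexity of the exponential and of $m\mapsto(|m|-k_0-k)_+$, the function $P(t)$ is a subgradient of $\mathcal H$ at $m(t)$. We argue as in \cite{AL}. For $\lambda>0$,
\[
\int P(t)\,[m(t+\lambda)-m(t)]\le\mathcal H(m(t+\lambda))-\mathcal H(m(t))\le\int P(t+\lambda)\,[m(t+\lambda)-m(t)].
\]
Divide by $\lambda$, integrate over a compact subinterval of $S$, and let $\lambda\to0$. The difference quotients of $m$ converge in $L^2(H^{-1})$, the translates of $P$ converge in $L^2(H^1)$, and $\mathcal H(m(\cdot))$ is continuous. Hence $\mathcal H(m(\cdot))$ is absolutely continuous, with derivative $\langle\partial_tm,P\rangle$.

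\emph{Step 3: the phase indicator.} Testing \eqref{m} with $P+m$ gives
\[
\frac d{dt}\Big(\mathcal H(m)+\frac12\|m\|_2^2\Big)+\int\omega(u)|\nabla u|^2+\|\nabla m\|_2^2=\int(\phi-m^2)V\cdot\nabla(P+m).
\]
We have
\[
m^2\nabla(P+m)=\nabla\Big(\sgn(m)\int_0^u(k+k_0)^2\omega(k)\,dk+\frac{m^3}3\Big).
\]
Integrate by parts, and use $|m|^3\le4u^3+4k_0^3$ and $\int u^3\le3I$. By Lemma \ref{weighted} and the choice of $\kappa$,
\begin{align*}
\Big|\int m^2V\cdot\nabla(P+m)\Big|&\le L\int_0^\infty(k+k_0)^2\mu\,\omega\,dk+\frac L3\int|m|^3\\
&\le6LI+C\le\frac12\int\omega(u)|\nabla u|^2+C.
\end{align*}
To the term containing $\phi$ we apply Young's inequality, with $\omega\le e^{\kappa M}$ and $|\phi|\le\sqrt2\rho$. The result is
\begin{equation}\label{mpart}
\frac d{dt}\Big(\mathcal H(m)+\frac12\|m\|_2^2\Big)+\frac12\|\nabla m\|_2^2\le C+C\|\rho V\|_2^2.
\end{equation}

\emph{Step 4: the solvent.} Test \eqref{w} with $\arsinh w$. Since $w\nabla w/\rho=\nabla\rho$ and $\|\arsinh w\|_{H^1}\le CD^{1/2}$, Step 1 and \eqref{VB} yield
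\begin{align*}
\frac d{dt}\int\Phi(w)+\int\frac{|\nabla w|^2}\rho&=\int\rho\,(V\cdot\nabla m+m\nabla\cdot V)-\langle\alpha w+\B\theta,\arsinh w\rangle\\
&\le\|\rho V\|_2D^{1/2}+CD^{5/8}+C(1+\|\theta\|_{L^2(\Sigma)})D^{1/2}.
\end{align*}
Adding \eqref{mpart} and using Young's inequality proves \eqref{Eineq}.
\end{proof}

\subsection{The a priori estimate}

It remains to absorb $\|\rho V\|_2^2$ in \eqref{Eineq}. In general this term has the same size as $D$.

\begin{theorem}\label{apriori}
Assume (A1)--(A3). For every $K>0$ there is a constant $C$ such that each weak solution of $(\mathcal P)$ with data satisfying \eqref{K} obeys
\[
\|m\|_\W+\|\phi\|_\W\le C.
\]
\end{theorem}

\begin{proof}
For small $r\in(0,1)$ define
\[
N_r(t):=\max_{x\in\Omega}\ |V(t,x)|^2\int_{B_r(x)}|w(t)|.
\]
This function is continuous on $[0,T]$, because $m,w\in C([0,T];L^2(\Omega))$. We shall impose finitely many smallness conditions on $r$, each depending only on $K$ and the fixed parameters. No constant below depends on $r$.

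\emph{Step 1: the energy is controlled while $N_r$ is small.} Cover $\Omega$ by discs $B_r(x_j)$ whose overlap is bounded independently of $r$. The rescaled Ladyzhenskaya inequality for $\sqrt\rho$ reads
\[
\int_{B_r(x_j)}\rho^2\le C\int_{B_r(x_j)}\rho\ \int_{B_r(x_j)}\big(|\nabla\sqrt\rho|^2+r^{-2}\rho\big).
\]
On $B_r(x_j)$ we have $|V|^2\le2|V(t,x_j)|^2+2L^2r^2$. Since $\rho\le1+|w|$, summation over $j$ gives $\|\rho V\|_2^2\le C(N_r+r^2)(D+r^{-2})$. Hence \eqref{Eineq} becomes
\[
E'+\tfrac14D\le C(1+\|\theta\|_{L^2(\Sigma)}^2)+C_0(N_r+r^2)(D+r^{-2}).
\]
Fix $\varepsilon:=1/(16C_0)$ and require $r^2\le\varepsilon$. If $N_r\le\varepsilon$ on $[0,t_*]$, then
\begin{equation}\label{absorbed}
E'+\tfrac18D\le C\big(\|\theta\|_{L^2(\Sigma)}^2+r^{-2}\big)\quad\text{a.e. on }(0,t_*).
\end{equation}
Because $E^2\le CD$, there is a constant $C_1$ such that $E'\le C\|\theta\|_{L^2(\Sigma)}^2$ at almost every time in $(0,t_*)$ at which $E\ge C_1/r$. Consequently,
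\begin{equation}\label{Er}
E\le\max\{E(0),C_1/r\}+CK^2\le C/r\quad\text{on }[0,t_*].
\end{equation}

We have $N_r(0)\le L^2\sqrt\pi\,r\,\|w(0)\|_2<\varepsilon$ for small $r$. We claim that $N_r<\varepsilon$ on all of $[0,T]$ if $r$ is small enough. Suppose not. Let $t_*>0$ be the first time with $N_r(t_*)=\varepsilon$, and let $x_*$ attain the maximum at that time. By \eqref{mass},
\begin{equation}\label{lower}
|V(t_*,x_*)|\ge\nu:=(\varepsilon/M)^{1/2},\qquad\int_{B_r(x_*)}|w(t_*)|\ge\varepsilon/L^2.
\end{equation}

\emph{Step 2: estimates shortly before $t_*$.} Set
\[
\tau:=r^{11/6},\qquad\ell:=r^{1/32},\qquad t_0:=\max\{0,t_*-\tau\},\qquad s=s(t):=r^2+t_*-t.
\]
By \eqref{absorbed} and \eqref{Er}, $\int_{t_0}^{t_*}D\le C(r^{-1}+\tau r^{-2})\le C/r$. Then \eqref{ED} and H\"older's inequality give
\begin{equation}\label{flux}
\int_{t_0}^{t_*}\!\!\int|w||m|\le C\tau^{3/8}r^{-5/8}=Cr^{1/16}.
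\end{equation}
Next, apply $V[\cdot]$ to Duhamel's formula for \eqref{m}. For $t\in[t_0,t_*]$,
\[
V(t_*)=e^{(t_*-t)\Delta}V(t)+2\beta\int_t^{t_*}e^{(t_*-t')\Delta}\,\nabla^2J*\big((m^2-\phi)V\big)(t')\,dt'.
\]
Here $V(t)$ is $L$-Lipschitz, and $\|(m^2-\phi)V\|_1\le C/r$ by \eqref{mass} and \eqref{Er}. Therefore
\begin{equation}\label{Vtime}
\|V(t)-V(t_*)\|_\infty\le C\Big((t_*-t)^{1/2}+\frac{t_*-t}r\Big)\le C\,\frac sr.
\end{equation}

\emph{Step 3: a coordinate transverse to the drift.} Write $V^*:=V(t_*)$. Choose local Cartesian coordinates $(x_1,x_2)$ centred at $x_*$ such that $V^*(0)=(|V^*(0)|,0)$. For small $r$, the square $\Omega_\ell:=[-\ell,\ell]^2$ is embedded in $\Omega$, and on it
\[
V_1^*\ge\nu/2,\qquad|V_2^*|\le2L\ell.
\]
Thus the slope $\sigma:=V_2^*/V_1^*$ has Lipschitz constant at most $C$ on $\Omega_\ell$, and $|\sigma|\le C\ell\le1$. The solution of
\[
\xi'(x_1)=\sigma(x_1,\xi(x_1)),\qquad\xi(0)=0,
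\]
therefore exists on $[-\ell,\ell]$, and its graph stays in $\Omega_\ell$. It satisfies $|\xi'|\le C\ell\le1$, and $\xi'$ is Lipschitz with $|\xi''|\le C$ a.e. Put $z:=x_2-\xi(x_1)$. Then
\[
|V^*\cdot\nabla z|=V_1^*\,|\sigma(x_1,x_2)-\sigma(x_1,\xi(x_1))|\le C|z|.
\]
Together with \eqref{Vtime}, this gives
\begin{equation}\label{transverse}
|V\cdot\nabla z|\le C\Big(|z|+\frac sr\Big)\quad\text{on }[t_0,t_*]\times\Omega_\ell.
\end{equation}

\emph{Step 4: a one-dimensional backward heat kernel.} Let
\[
G(s,z):=r\,s^{-1/2}e^{-z^2/(4s)}.
\]
Then $G_s=G_{zz}$, and for $s\ge r^2$,
\begin{equation}\label{Gbounds}
0\le G\le rs^{-1/2}\le1,\quad|G_z|\le C\frac rs,\quad|zG_z|\le C,\quad|G_{zz}|\le Crs^{-3/2}.
\end{equation}
Take a smooth cutoff $0\le\chi\le1$ supported in the interior of $\Omega_\ell$, with $\chi=1$ on $\Omega_{\ell/2}$, $|\nabla\chi|\le C/\ell$ and $|\Delta\chi|\le C/\ell^2$. Define
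\[
\psi(t,x):=\chi(x)\,G(s(t),z(x)).
\]
For small $r$ we have $B_r(x_*)\subset\Omega_{\ell/2}$. On this disc $|z|\le2r$, so $\psi(t_*)\ge e^{-1}$ there.

Since $|\nabla z|^2=1+(\xi')^2$ and $\Delta z=-\xi''$,
\[
\partial_t\psi+\Delta\psi=\chi\big((\xi')^2G_{zz}-\xi''G_z\big)+2G_z\nabla\chi\cdot\nabla z+G\Delta\chi.
\]
By \eqref{Gbounds}, the right-hand side is bounded in modulus by $C\ell^2rs^{-3/2}+C\ell^{-2}r^{-1}$. As $\int_{r^2}^\infty rs^{-3/2}ds=2$, we obtain
\begin{equation}\label{heaterror}
\int_{t_0}^{t_*}\|\partial_t\psi+\Delta\psi\|_\infty\,dt\le C\big(\ell^2+\ell^{-2}\tau r^{-1}\big)\le Cr^{1/16}.
\end{equation}
Although $\nabla\psi$ can be as large as $1/r$, its component along $V$ is much smaller. Indeed, \eqref{transverse} and \eqref{Gbounds} give
\begin{equation}\label{drifterror}
|V\cdot\nabla\psi|\le L|\nabla\chi|+C\chi\Big(|z|+\frac sr\Big)|G_z|\le\frac C\ell.
\end{equation}

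We also need the value at $t_0$. If $t_0=t_*-\tau$, then $\psi(t_0)\le r\tau^{-1/2}=r^{1/12}$. Otherwise $t_0=0$; in that case $\|\psi(0)\|_2^2\le Cr^2s(0)^{-1/2}\le Cr$ and $\|w(0)\|_2\le C$. In both cases,
\begin{equation}\label{start}
\int|w(t_0)|\psi(t_0)\le Cr^{1/12}.
\end{equation}

Now apply Lemma \ref{kato} to \eqref{w} on $[t_0,t_*]$, with $b=mV$ and $g$ as in \eqref{g}. Note that $\int_{t_0}^{t_*}g\le C\tau^{1/2}$. By \eqref{mass}, \eqref{lower}, \eqref{flux} and \eqref{heaterror}--\eqref{start},
\[
\frac{\varepsilon}{eL^2}\le\int|w(t_*)|\psi(t_*)\le C\big(r^{1/12}+r^{1/16}+\ell^{-1}r^{1/16}+\tau^{1/2}\big)\le Cr^{1/32}.
\]
This is impossible for small $r$, which proves the claim.

\emph{Step 5: conclusion.} Fix such an $r$. Then \eqref{absorbed} holds on all of $S$. So $m$ is bounded in $L^\infty(S;L^2)\cap L^2(S;H^1)$, and hence in $L^4(Q)$. The pair $y=(m,\phi)$ solves the linear problem of Lemma \ref{linear} with
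\[
\mathcal Ay=\big((y_2-my_1)V,\ (y_1-my_2)V\big)
\]
and right-hand side $(0,\alpha+\B\theta)$. Condition \eqref{Abound} holds with $a=C(1+\|m\|_4)$, so that lemma gives the bound in $\W^2$.
\end{proof}

\subsection{Existence, uniqueness and continuous dependence}

Define $\mathcal G:\W^2\to L^2(S;H^{-1})^2\times L^2(\Omega)^2$ by
\[
\mathcal G(U):=\big(\partial_tU-\Delta U+\nabla\cdot F(U)-(0,\alpha(1-\phi)),\ U(0)\big).
\]
Problem $(\mathcal P)$ reads $\mathcal G(U)=((0,\B\theta),(m_0,\phi_0))$. The map $\mathcal G$ is a continuous polynomial, and $\mathcal G'(U)$ is an isomorphism for every $U$ by Lemma \ref{linear}. By the analytic inverse function theorem \cite[\S15]{Deimling}, $\mathcal G$ maps a neighbourhood of each point onto an open set, with a real analytic inverse.

\begin{theorem}\label{wellposed}
Assume (A1)--(A3). For every $\theta\in\U$, problem $(\mathcal P)$ has exactly one weak solution on $[0,T]$. If $U$ and $\tilde U$ are solutions with controls $\theta$ and $\tilde\theta$, and both sets of data satisfy \eqref{K}, then
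\[
\|U-\tilde U\|_{\W^2}\le C\big(\|U(0)-\tilde U(0)\|_2+\|\theta-\tilde\theta\|_\U\big).
\]
\end{theorem}

\begin{proof}
The difference $U-\tilde U$ solves the problem of Lemma \ref{linear} with
\[
\mathcal A=\int_0^1F'\big(\tilde U+\lambda(U-\tilde U)\big)\,d\lambda,\qquad g=(0,\B(\theta-\tilde\theta)).
\]
Theorem \ref{apriori} bounds the corresponding norm $\|a\|_{L^4(S)}$. This proves the estimate and uniqueness.

For existence, consider the set of $\lambda\in[0,1]$ for which $(\mathcal P)$ has a weak solution with initial data $(\lambda m_0,1-\lambda+\lambda\phi_0)$ and control $\lambda\theta$. It contains $0$, with solution $(m,\phi)\equiv(0,1)$. It is relatively open because the range of $\mathcal G$ is open. It is closed by Theorem \ref{apriori} and Lemma \ref{closed}. Hence it contains $1$.
\end{proof}

\section{Optimality conditions}

Theorem \ref{wellposed} defines the control-to-state operator $\cS:\U\to\W^2$, $\theta\mapsto(m,\phi)$. With it in hand, the control problem can be treated by established methods; see \cite{Troltzsch,CT}.

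\subsection{Existence of an optimal control}

\begin{theorem}\label{existence}
Under (A1)--(A4), problem $(\mathcal{OP})$ has a global minimizer.
\end{theorem}

\begin{proof}
By Theorem \ref{wellposed}, $\cJ$ is finite on $\Uad$. Since $\delta>0$, a minimizing sequence $(\theta_n)$ is bounded in $\U$. By Theorem \ref{apriori}, the states are bounded in $\W^2$. Along a subsequence, $\theta_n\rightharpoonup\hat\theta\in\Uad$, and $\cS(\theta_n)\rightharpoonup\cS(\hat\theta)$ by Lemma \ref{closed}. Both terms in \eqref{cost} are weakly lower semicontinuous, so $\hat\theta$ is optimal.
\end{proof}

\subsection{Analyticity of the control-to-state operator}

\begin{theorem}\label{analytic}
Under (A1)--(A3), the operator $\cS:\U\to\W^2$ is real analytic. Let $U=\cS(\theta)$ and $h\in\U$. Then $y:=\cS'(\theta)h$ is the unique solution in $\W^2$ of the linearized system
\begin{equation}\label{lin}
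\partial_ty-\Delta y+\nabla\cdot(F'(U)y)+(0,\alpha y_2)=(0,\B h),\qquad y(0)=0.
\end{equation}
The second derivative $\cS''(\theta)[h,h]$ solves the same system with right-hand side $-\nabla\cdot F''(U)[y,y]$, where
\begin{equation}\label{Fsecond}
F''(U)[y,y]=2\begin{pmatrix}-y_1^2V+(y_2-2my_1)V[y_1]\\-y_1y_2V+((1-\phi)y_1-my_2)V[y_1]\end{pmatrix}.
\end{equation}
\end{theorem}

\begin{proof}
By uniqueness, $\cS$ coincides near each $\theta$ with the composition of the continuous affine map $\theta\mapsto((0,\B\theta),(m_0,\phi_0))$ and a local analytic inverse of $\mathcal G$. The formulas follow by differentiating $\mathcal G(\cS(\theta))=((0,\B\theta),(m_0,\phi_0))$ once and twice.
\end{proof}

\subsection{Adjoint problem}

The transpose of $V[\cdot]$ acts on vector fields $q$ by
\[
V^\dagger[q](x):=2\beta\int\nabla J(x'-x)\cdot q(x')\,dx'.
\]
For even $J$ this equals $-2\beta\sum_i\partial_iJ*q_i$. The adjoint problem associated with a state $(m,\phi)$ is the periodic system
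\begin{equation}\label{adj}
\begin{aligned}
-\partial_t\gamma_1-\Delta\gamma_1&=V\cdot\big((1-\phi)\nabla\gamma_2-2m\nabla\gamma_1\big)\\
&\qquad+V^\dagger\big[(\phi-m^2)\nabla\gamma_1+m(1-\phi)\nabla\gamma_2\big],\\
-\partial_t\gamma_2-\Delta\gamma_2+\alpha\gamma_2&=V\cdot(\nabla\gamma_1-m\nabla\gamma_2)+\phi-\phi_d,\\
\gamma_1(T)&=\gamma_2(T)=0.
\end{aligned}
\end{equation}
It differs from the system displayed in \cite{KM}. Transposing \eqref{lin} puts the state-dependent coefficients inside the convolution and keeps the boundary conditions periodic. It also gives different signs for the convolution terms, for $\alpha\gamma_2$, and for $V\cdot\nabla\gamma_1$ in the second equation.

\begin{theorem}\label{first}
Assume (A1)--(A4). For each $\theta\in\U$, problem \eqref{adj} with $(m,\phi)=\cS(\theta)$ has a unique solution $\gamma=(\gamma_1,\gamma_2)\in\mathcal Z^2$, and
\begin{equation}\label{grad}
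\cJ'(\theta)h=\int_{S\times\Sigma}(\gamma_2+\delta\theta)h\qquad\text{for all }h\in\U.
\end{equation}
Every local minimizer $\hat\theta$ of $(\mathcal{OP})$ satisfies, with its adjoint state $\hat\gamma$,
\begin{equation}\label{VI}
\int_{S\times\Sigma}(\hat\gamma_2+\delta\hat\theta)(\theta-\hat\theta)\ge0\qquad\text{for all }\theta\in\Uad.
\end{equation}
Equivalently, $\hat\theta=\Pi(-\delta^{-1}\hat\gamma_2|_{S\times\Sigma})$, where $\Pi$ is the metric projection of $\U$ onto $\Uad$.
\end{theorem}

\begin{proof}
Denote by $F'(U)^\dagger\nabla\gamma$ the terms on the right of \eqref{adj} that contain $\nabla\gamma$. By \eqref{Fprime} and Fubini's theorem,
\[
\int y\cdot F'(U)^\dagger\nabla\gamma=\int F'(U)y:\nabla\gamma.
\]
Since $\|V^\dagger[q]\|_\infty\le C\|q\|_1$, there is a function $1\le a\in L^4(S)$ such that
\[
\|F'(U)^\dagger\nabla\gamma\|_2\le a\|\nabla\gamma\|_4+a^2\|\nabla\gamma\|_2.
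\]
Replace the source $(0,\phi-\phi_d)$ by a general $f\in L^2(Q)^2$, and test with $\gamma-\Delta\gamma$. Using \eqref{GN} for $\nabla\gamma$, we find, for some $c>0$,
\[
-\frac d{dt}\|\gamma\|_{H^1}^2+c\|\gamma\|_{H^2}^2\le Ca^4\|\gamma\|_{H^1}^2+C\|f\|_2^2.
\]
As in Lemma \ref{linear}, this gives $\|\gamma\|_{\mathcal Z^2}\le C\|f\|_{L^2(Q)}$, and the method of continuity yields unique solvability in $\mathcal Z^2$.

Now test \eqref{lin} with $\gamma$ and \eqref{adj} with $y$. Since $y(0)=0$ and $\gamma(T)=0$, we obtain $\int_Q(\phi-\phi_d)y_2=\int_{S\times\Sigma}\gamma_2h$. The chain rule gives \eqref{grad}. The remaining statements follow from the convexity of $\Uad$.
\end{proof}

\subsection{Second-order conditions}

Let $\Uad$ be a nonempty box \eqref{box}. The bounds are measurable and may be infinite. Suppose that $\hat\theta\in\Uad$ satisfies \eqref{VI}, and put $\hat U:=\cS(\hat\theta)$ and $p:=\hat\gamma_2|_{S\times\Sigma}+\delta\hat\theta$. The critical cone $\mathcal C$ consists of those $h\in\U$ for which, almost everywhere,
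\[
ph=0,\qquad h\ge0\ \text{ where }\hat\theta=\theta_{min},\qquad h\le0\ \text{ where }\hat\theta=\theta_{max}.
\]
Theorem \ref{analytic} and the duality argument above give, with $y=\cS'(\hat\theta)h$,
\[
\cJ''(\hat\theta)[h,h]=\delta\|h\|_\U^2+\mathcal K(h),\qquad\mathcal K(h):=\int_Q\big(y_2^2+F''(\hat U)[y,y]:\nabla\hat\gamma\big).
\]

\begin{theorem}\label{second}
Assume (A1)--(A4) and \eqref{box}, and let $\hat\theta\in\Uad$ satisfy \eqref{VI}.
\begin{itemize}
\item[(a)] If $\hat\theta$ is a local minimizer, then $\cJ''(\hat\theta)[h,h]\ge0$ for all $h\in\mathcal C$.
\item[(b)] We have $\cJ''(\hat\theta)[h,h]>0$ for all $h\in\mathcal C\setminus\{0\}$ if and only if there is $c>0$ such that $\cJ(\theta)\ge\cJ(\hat\theta)+\frac c2\|\theta-\hat\theta\|_\U^2$ for all $\theta\in\Uad$ in a $\U$-neighbourhood of $\hat\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that the growth inequality holds with some $c\ge0$, and let $h\in\mathcal C$. Put $h_n:=n(\Pi(\hat\theta+h/n)-\hat\theta)$. Then $|h_n|\le|h|$ and $h_n\to h$ a.e., so $ph_n=0$ and $h_n\to h$ in $\U$. Also $\hat\theta+\lambda h_n\in\Uad$ for $0\le\lambda\le1/n$. Taylor's formula gives $\cJ''(\hat\theta)[h_n,h_n]\ge c\|h_n\|_\U^2$. Letting $n\to\infty$ proves (a) and the ``if'' part of (b).

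For the converse, we first note that $\mathcal K$ is weakly sequentially continuous. If $h_n\rightharpoonup h$, the linearized states $y^n$ converge in $L^3(Q)$. The fields $V[y_1^n]$ are uniformly bounded, so they converge in $L^6(Q)$. Since $\hat U\in L^4(Q)^2$, the expression \eqref{Fsecond} converges in $L^{4/3}(Q)$. This suffices, because $\nabla\hat\gamma\in L^4(Q)$.

If quadratic growth fails, there are admissible controls $\hat\theta+\lambda_nh_n$ with $\|h_n\|_\U=1$, $0<\lambda_n\to0$ and $\cJ(\hat\theta+\lambda_nh_n)\le\cJ(\hat\theta)+\lambda_n^2/n$. We may assume $h_n\rightharpoonup h$. By \eqref{VI}, $ph_n\ge0$ a.e. Taylor's formula gives
\[
\frac1{\lambda_n}\int_{S\times\Sigma}ph_n+\frac12\big(\delta+\mathcal K(h_n)\big)\le o(1).
\]
Hence $ph_n\to0$ in $L^1$, so that $h\in\mathcal C$, and $\delta+\mathcal K(h)\le0$. The last inequality forces $h\ne0$. Since $\|h\|_\U\le1$, it also gives $\cJ''(\hat\theta)[h,h]\le0$.
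\end{proof}

\section{Outlook on the three-dimensional problem}

A three-dimensional theory is the stated long-term aim of \cite{KM}. We show that Theorem \ref{wellposed} does not extend to that setting, even for bounded controls and smooth data satisfying \eqref{triangle}. Definition \ref{weak} still makes sense there, because $H^1\subset L^4(\Omega)$. Step 2 of the proof adapts Toscani's second-moment argument for the bosonic Fokker--Planck equation \cite{Toscani}.

\begin{theorem}\label{blowup}
Let $\Omega=\Sigma$ be a three-dimensional rectangular torus, and let $T>0$, $\beta>0$ and $\alpha\in\mathbb{R}$. Let $J\in C^\infty(\Omega)$ be even, with $J(x)=J(0)+\frac c2|x|^2$ on an embedded ball $B_{3R}$, where $c>0$. Then there are smooth data with $|m_0|\le\phi_0=1$ and a control $\theta\in L^\infty(Q)$ for which $(\mathcal P)$ has a smooth solution on $[0,T/2]$ that cannot be continued to a weak solution on $[0,T]$.
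\end{theorem}

\begin{proof}
Let $X$ be the space of smooth radial functions with compact support in $B_R$. Fix $u^0\in X$ with $0\le u^0\le2$ and $M_0:=\int u^0>0$. Put $a_0:=2\beta cM_0$.

\emph{Step 1: steering.} Let $u^1\in X$ be any nonnegative function of mass $M_0$. We steer $(u^0-1,1)$ to $(u^1-1,1)$ in time $T/2$.

If $u\in X$ has mass $M_0$, then $V[u-1](x)=a_0x$ on $B_R$. The function
\[
\mathcal Nu:=\Delta u+\nabla\cdot\big(u(u-2)a_0x\big)
\]
belongs to $X$ and has mean zero. Let $u(t)$, $0\le t\le T/2$, be the cubic polynomial in $t$ with endpoint values $u^0,u^1$ and endpoint derivatives $\mathcal Nu^0,\mathcal Nu^1$. Its mass is identically $M_0$. The residual $f:=\partial_tu-\mathcal Nu$ takes values in $X$, has mean zero, and vanishes at $t=0$ and $t=T/2$. On $B_R$ set
\[
w(t,x):=\frac1{a_0}\int_0^1f(t,\lambda x)\lambda^2\,d\lambda=\frac1{4\pi a_0|x|^3}\int_{B_{|x|}}f(t).
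\]
This function is smooth and vanishes near $\partial B_R$, so we extend it by zero. It satisfies $\nabla\cdot(a_0xw)=f$, and it vanishes at $t=0$ and $t=T/2$. Hence $(m,\phi):=(u-1,1-w)$ solves \eqref{m} and has the required endpoints. Define $\theta$ by \eqref{eqphi} on $[0,T/2]$, and put $\theta:=0$ afterwards. This control is bounded.

\emph{Step 2: breakdown.} Suppose that a weak solution on $[T/2,T]$ starts from $(u^1-1,1)$, with $\theta=0$. Lemma \ref{kato} for \eqref{w} and Gr\"onwall's lemma give $w=0$. So $u:=1+m$ solves
\[
\partial_tu=\Delta u+\nabla\cdot\big(u(u-2)V[u]\big).
\]
The same lemma gives $\|u(t)\|_1\le M_0=\int u(t)$, and thus $u\ge0$.

Next we show that $u$ is even. The function $\tilde u(t,x):=u(t,-x)$ solves the same problem. The difference $\zeta:=u-\tilde u$ satisfies
\[
\partial_t\zeta=\Delta\zeta+\nabla\cdot\big(\zeta(u+\tilde u-2)V[u]\big)+\nabla\cdot\big(\tilde u(\tilde u-2)V[\zeta]\big).
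\]
The last term has $L^1$ norm at most $C(1+\|\tilde u\|_{H^1}^2)\|\zeta\|_1$. Lemma \ref{kato} and Gr\"onwall's lemma give $\zeta=0$. In particular, $V(t,0)=0$.

Choose a smooth function $\Psi$ that equals $|x|^2$ on $B_R$, is radial and nondecreasing on $B_{2R}$, and is constant outside $B_{2R}$. Put $Y:=\int u\Psi\ge0$. The constants below do not depend on $u^1$ or on the radius $\varrho\in(0,R)$. Consider a time at which $Y\le M_0\varrho^2/2$. The mass of $u$ outside $B_R$ is at most $Y/R^2$, so
\[
|\nabla V-a_0\,\mathrm{Id}|\le CY\le C\varrho^2\quad\text{on }B_{2R}.
\]
For small $\varrho$ this gives $V\cdot x\ge a_0|x|^2/2$ on $B_{2R}$. Thus $V\cdot\nabla\Psi\ge0$ everywhere, and $V\cdot\nabla\Psi\ge a_0|x|^2$ on $B_R$. At least half of the mass lies in $B_\varrho$, so
\[
\frac{M_0^2}4\le\int_{B_\varrho}|x|^{-2}\int_{B_\varrho}u^2|x|^2=4\pi\varrho\int_{B_\varrho}u^2|x|^2.
\]
At almost every such time, therefore,
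\[
Y'=\int u\,(\Delta\Psi+2V\cdot\nabla\Psi)-\int u^2\,V\cdot\nabla\Psi\le C-\frac{a_0M_0^2}{16\pi\varrho}\le-1,
\]
provided that $\varrho$ is fixed small enough. Finally, choose $u^1$ so concentrated that $Y(T/2)<\min\{M_0\varrho^2/2,\,T/2\}$. Then $Y$ decreases at rate at least one on $[T/2,T]$, and $Y(T)<0$. This is a contradiction.
\end{proof}

Step 2 on its own gives smooth initial data, outside \eqref{triangle}, for which no weak solution exists on a prescribed time interval. The kernels in Theorem \ref{blowup} can be chosen nonnegative, compactly supported and of unit integral, as in \cite{KM,LCM}. They have a local minimum at the origin, however, and we do not know whether breakdown also occurs for radially decreasing kernels.

Two further questions remain open here. A control on a curve is a line source in a periodic medium; a true flux boundary condition would require a version of Steps 3 and 4 in the proof of Theorem \ref{apriori} near the boundary. Also, our results do not keep the optimal state in the triangle \eqref{triangle}. Enforcing this calls for state constraints, or for a control that enters through a nonnegative evaporation rate.

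\end{document}
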